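\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sm}{\operatorname{sm}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\Asp}{\widehat A^{\mathrm{sp}}}
\newcommand{\Aew}{\widehat A^{\mathrm{ew}}}

\begin{document}
\title{Context-dependent self-exciting point processes:\\ exact minimax rates and risk bounds without sparsity}
\author{Claude}
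\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a context-dependent self-exciting point process, each event on a network of $M$ nodes carries one of $K$ categories, and the influence of one node on another is a $K\times K$ matrix. Zheng, Raskutti, Willett and Mark showed that a multinomial network with $s$ edges and in-degree $\rho$ can be estimated with squared error $Cs\log M/T$ from $T\ge C\rho^2\log M$ observations. Here $C$ is an unspecified function of $K$ and of a bound $W$ on the intensities. We determine the minimax error in all of these parameters. Under a sample size condition of the same form it is, up to universal constants,
\[
\frac sT\Big\{K^4e^{4W}+\big(K^2e^{4W}+K^4e^{2W}\big)\log M\Big\}.
\]
We also show that, with no sparsity assumption, every entry of the network can be estimated to within $O(Ke^{2W}\sqrt{(K+\log M)/T})$. This is optimal up to a universal constant when $\log M\ge K$, and it removes the in-degree from the sample size condition. Both estimators run in polynomial time and need no mixing assumption, and the lower bounds hold even with zero intercepts. We remove the in-degree condition for the logistic-normal model as well.
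\end{abstract}

\section{Introduction}

Posts on a social network, spikes in a population of neurons and failures in a power grid are events that make later events more or less likely. They often come with a label, such as the topic of a post, and who influences whom may depend on that label. \citet{ZRWM20} studied two autoregressive models for such data: a \emph{multinomial model}, in which an event has exactly one of $K$ categories, and a \emph{logistic-normal model}, in which it is a mixture of categories. In both, the goal is to estimate a tensor $A$ of influences among $M$ nodes from one trajectory of length $T$.

Their Theorem 1 concerns the group lasso $\widehat A$ in the multinomial model.\footnote{An extended version appeared as \citet{ZRWM21}. The theorem numbers and constants we quote are those of the arXiv version.} If the network has $s$ edges and in-degree $\rho$, and $T\ge C_1\rho^2\log M$, then with high probability
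\begin{equation}\label{eq:old}
\|\widehat A-A\|_F^2\le C_2\frac{s\log M}{T},\qquad \|\widehat A-A\|_R\le C_3\,s\sqrt{\frac{\log M}{T}},
\end{equation}
where $\|\cdot\|_R$ is the group norm. The constants depend on $K$, on the largest total influence $R_{\max}$ on a node, and on the intercept $\nu$. With $W=R_{\max}+\|\nu\|_\infty$, tracking them through the proof gives $C_1$ and $C_2$ of order $K^{10}e^{12W}$.

These constants contain what is distinctive about the model: $K$ is the amount of context and $W$ is the strength of self-excitation. We ask how the error really depends on them, and whether the sample size has to grow with the in-degree at all.

\paragraph{High-dimensional setting:} In the multinomial model we let all of $M$, $K$, $W$ and $\rho$ grow with $T$, and every unspecified constant is universal. The upper bounds allow an arbitrary initial state, and the process may mix arbitrarily slowly.

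\subsection{Contributions}
\begin{itemize}
\item For sparse multinomial networks, we replace $C_2\log M$ in \eqref{eq:old} by
\begin{equation}\label{eq:Lambda}
\Lambda=K^4e^{4W}+\big(K^2e^{4W}+K^4e^{2W}\big)\log M,
\end{equation}
and show that the bound holds edge by edge (Theorem \ref{thm:sparse}).
\item For networks of arbitrary in-degree, we estimate every entry to within a constant times $Ke^{2W}\sqrt{(K+\log M)/T}$. Thresholding then gives both bounds in \eqref{eq:old} under a sample size condition that does not involve $\rho$ (Theorem \ref{thm:dense}).
\item We prove lower bounds that match all three terms of $\Lambda$, and that match the entrywise rate when $\log M\ge K$ (Theorem \ref{thm:lower}).
\item For the logistic-normal model, we prove an entrywise bound of order $\sqrt{\log M/T}$ without sparsity (Theorem \ref{thm:LN}). Here we do not optimize the constants.
\end{itemize}
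These upper bounds are for new estimators. We do not claim them for the group lasso.

\subsection{Related Work}
The multinomial model appears in \citet{TFS17}, and the closest results to ours are those of \citet{ZRWM20,ZRWM21}. For events without categories, \citet{HRW16}, \citet{MRW19} and \citet{Pandit19} bound the Frobenius error of penalized likelihood estimators under sample size conditions that grow with the sparsity. In continuous time, \citet{MS26} and \citet{Link26} recover Hawkes networks of bounded degree from polylogarithmic and logarithmic observation times, respectively.

Entrywise guarantees that assume only bounded total influence are familiar for Markov random fields. With alphabet size $K$ and width $W$, \citet{WSD19}, improving on \citet{KM17}, reach accuracy $\varepsilon$ from $O(W^2K^4e^{14W}\varepsilon^{-4}\log(MK))$ independent samples. They also note that order $K^2$ samples are needed, because any given pair of symbols is rare. \citet{GM23} obtain $\varepsilon^{-4}$ bounds for Ising models observed through their dynamics, and \citet{SW12} show that exponential dependence on the width is necessary for Ising models. These results concern other models, but our lower bound uses the same principle of hiding a parameter behind rare configurations.

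Section \ref{sec:model} describes the models and estimators, Section \ref{sec:theory} states the guarantees, and Section \ref{sec:proofs} proves them. The lemmas are proved in the appendix.

\section{Problem Formulation and Estimators}\label{sec:model}
Throughout, $M,K\ge2$. For $A\in\bbR^{M\times K\times M\times K}$, let $A_{mn}=(A_{mknl})_{k,l}$ be the $K\times K$ block describing the influence of node $n$ on node $m$. Let $\|A\|_R=\sum_{m,n}\|A_{mn}\|_F$, and let $\|A\|_\infty$ be the largest absolute entry. Vectors in $\bbR^{K+1}$ are indexed by $0,\dots,K$, with standard basis $e_0,\dots,e_K$, and $\sm(z)_k=e^{z_k}/\sum_le^{z_l}$. We write $a\lesssim b$ for $a\le Cb$ with $C$ universal, and $a\asymp b$ if also $b\lesssim a$.

\subsection{Multinomial Model}
Let $Y^t_m\in\{0,\dots,K\}$ be the category of the event at node $m$ and time $t$, where $0$ means that the node is silent. We observe $Y^0,\dots,Y^T$. Given $\cF_t=\sigma(Y^0,\dots,Y^t)$, the coordinates of $Y^{t+1}$ are independent, and
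\begin{equation}\label{eq:model}
Y^{t+1}_m\sim\sm(\mu_m(Y^t)),\qquad \mu_{m0}=0,\qquad \mu_{mk}(x)=\nu_{mk}+\sum_{n=1}^MA_{mknx_n}\quad(k\ge1),
\end{equation}
with the convention $A_{mkn0}=0$. This is the model of \citet{ZRWM20}, written with labels in place of indicator vectors. We assume a known bound $W\ge1$ on the intensities:
\begin{equation}\label{eq:W}
|\mu_{mk}(x)|\le W\quad\text{for all }m,k,x.
\end{equation}

Write $x^{n\to j}$ for the configuration $x$ with coordinate $n$ set to $j$. Each entry of $A$ is a log odds ratio: for every $x$,
\begin{equation}\label{eq:contrast}
A_{mknl}=L(k,l)-L(0,l)-L(k,0)+L(0,0),\quad\text{where } L(i,j)=\log\sm(\mu_m(x^{n\to j}))_i.
\end{equation}
We will estimate the average of each $L(i,j)$ along the observed trajectory by forecasting it online and then correcting the bias of the forecast. Set
\[
N=\lfloor T/4\rfloor,\qquad \kappa=(K+1)e^{2W+2},\qquad D=10(K+\log M),\qquad \delta=\kappa\sqrt{D/N}.
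\]
The \emph{rounds} $t$ range over either $\cT_1=\{1,3,\dots,2N-1\}$ or $\cT_2=\{2N+1,2N+3,\dots,4N-1\}$. A bar denotes the average over the $N$ rounds.

\subsubsection{A weighted forecaster}
The forecaster is specified by finite families $\cE_1,\dots,\cE_K$ of real functions of $x$, called experts, a radius $r\in(0,W+1]$, and a distinguished category $i\in\{0,\dots,K\}$. Let $\eta=\delta/(r\kappa^2)$, and put $\eta_i=\eta$ and $\eta_k=K\eta$ for $k\ne i$. In round $t$ the forecaster holds the functions $\hat\mu_{t0}=0$ and
\begin{equation}\label{eq:hedge}
\hat\mu_{tk}=\frac{\sum_{h\in\cE_k}h\,\exp\{\eta_k\sum_{t'<t}g_{t'k}h(x_{t'})\}}{\sum_{h\in\cE_k}\exp\{\eta_k\sum_{t'<t}g_{t'k}h(x_{t'})\}},\qquad 1\le k\le K.
\end{equation}
It receives an input $x_t$, a number $a_t\ge0$ and a probability vector $\gamma_t\in\bbR^{K+1}$, and predicts $\hat p_t=\sm(\hat\mu_t(x_t))$. After seeing the outcome $y_t$, it records
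\begin{equation}\label{eq:g}
g_t=\sum_{k=0}^K\omega_{tk}G_{tk},\qquad \omega_t=a_te_i+e^W\gamma_t,\qquad G_{tk}=\frac{\ind{y_t=k}}{\hat p_{tk}}(e_k-\hat p_t)+e_{y_t}-e_k.
\end{equation}
The weight $\omega_{tk}$ says how much we care about the \emph{relative} error of $\hat p_{tk}$.

We call the families \emph{valid} for node $m$ with radius $r$ if, for every $k$, the convex hull of $\cE_k$ contains $\mu_{mk}$, $\log|\cE_k|\le D$, and all $h,h'\in\cE_k$ satisfy $\|h\|_\infty\le W+1$ and $\|h-h'\|_\infty\le2r$.

\subsubsection{From forecasts to a network estimate}
A \emph{pass} over $\cT_1$ or $\cT_2$ does the following for every $m,n$ and every $i,j\in\{0,\dots,K\}$.
\begin{enumerate}
\item Run a \emph{source} forecaster for node $n$, with distinguished category $j$, input $Y^{t-1}$, outcome $Y^t_n$ and weights $\omega_t=e^We_j$. Let $\hat q_t$ be the probability that it assigns to $j$.
\item Run a separate \emph{target} forecaster for node $m$, with distinguished category $i$, input $Y^t$, outcome $Y^{t+1}_m$, and
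\[
a_t=\frac{\ind{Y^t_n=j}}{\hat q_t},\qquad \gamma_t=\frac{e_i+\hat p^\circ_t}2,\qquad\text{where }\hat p^\circ_t=\sm\big(\hat\mu_t((Y^t)^{n\to j})\big).
\]
\item Compute
\[
\widehat L(i,j)=\frac1N\sum_t\Big[\log\hat p^\circ_{ti}+a_t\Big(\frac{\ind{Y^{t+1}_m=i}}{\hat p^\circ_{ti}}-1\Big)\Big].
\]
\end{enumerate}
The pass estimates $A_{mknl}$ by substituting $\widehat L$ for $L$ in \eqref{eq:contrast}.

\subsubsection{The estimators}\label{sec:est}
Let $\cD_n$ consist of the $2^{K+1}$ functions $x\mapsto\sigma(x_n)$ with $\sigma\in\{\pm1\}^{K+1}$. Let $\cD=\bigcup_n\cD_n$ and $\cD_{-n}=\bigcup_{n'\ne n}\cD_{n'}$. Unions and sums of families are counted with multiplicity. The universal constants $C_{\rm p}$ and $C_{\rm t}$ below are fixed in Section \ref{sec:pf1}.

\paragraph{Pilot:} Run a pass over $\cT_1$ with all families equal to $W\cD$ and $r=W+1$. Call the result $\widetilde A$, and put $\delta_1=C_{\rm p}W\delta$.

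\paragraph{Sparse networks:} As in \citet{ZRWM20}, take $\nu$ to be known. Soft-threshold the entries of $\widetilde A$ at $\delta_1$, and let $\mu'$ be the intensities \eqref{eq:model} of the resulting tensor. Run a pass over $\cT_2$ with $r=1/K$, in which every forecaster for a node $v$ uses $\cE_k=\mu'_{vk}+K^{-1}\cD$. Set to zero each block of the output whose Frobenius norm is at most $C_{\rm t}\sqrt{\Lambda/T}$. The result is $\Asp$.

\paragraph{Arbitrary networks:} Here $\nu$ may be unknown. For a pair $(m,n)$, let $\theta_k(x)=\widetilde A_{mknx_n}-c_k$, where $\widetilde A_{mkn0}=0$ and $c_k$ is chosen so that $\max\theta_k=-\min\theta_k$. Run a pass over $\cT_2$ with $r=W+1$, in which the source forecaster uses $W\cD$ and the target forecaster uses
\begin{equation}\label{eq:local}
\cE_k=\theta_k+\delta_1\cD_n+(W+\delta_1-\|\theta_k\|_\infty)\,\cD_{-n}.
\end{equation}
The output is $\Aew$.

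\paragraph{Computation:} The weights in \eqref{eq:hedge} factorize over the summands of a family. For a summand $c\cD$, put $U_n(j)=c\eta_k\sum_{t'<t}g_{t'k}\ind{(x_{t'})_n=j}$. Its weighted mean at $x$ is the average of $c\tanh U_n(x_n)$ over $n$, with weights proportional to $\prod_j\cosh U_n(j)$. The summands $c\cD_n$ and $c\cD_{-n}$ are handled by restricting this average. Each estimator therefore takes $O(M^3K^4T)$ arithmetic operations.

\subsection{Logistic-normal Model}\label{sec:LN}
Here $X^t_m\in\bbR^K$ is either zero or a point of the simplex. Let $\mu_m(x)=\nu_m+\sum_nA_{mn}x_n\in\bbR^K$, let $Q(z)=1/(1+e^{-z})$, and let $\operatorname{lr}(x)=(\log(x_k/x_K))_{k<K}$. Given the past, the nodes are independent. Node $m$ has an event at time $t+1$ with probability $Q(\mu_{mK}(X^t))$, and in that case
\begin{equation}\label{eq:LN}
\operatorname{lr}(X^{t+1}_m)=(\mu_{mk}(X^t))_{k<K}+\epsilon^{t+1}_m,
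\end{equation}
with independent noise $\epsilon^{t+1}_m\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$. Thus $A$ concatenates the tensors $A^{\rm LN}$ and $B^{\rm Bern}$ of \citet{ZRWM20}.

For an observation $x$ and a forecast $z\in\bbR^K$, define the residual
\[
\res(x,z)=\frac{(\operatorname{lr}(x)-z_{<K},\,1)}{Q(z_K)}\ \text{ if }x\ne0,\qquad \res(0,z)=-\frac{(0,\dots,0,1)}{1-Q(z_K)}.
\]
For a pair $(m,n)$, run two copies of \eqref{eq:hedge} over $\cT_1$ with all $\eta_k=\sqrt{\log M/N}$. The experts are the constants $\pm W$ and the functions $x\mapsto W\langle\sigma,x_v\rangle$, for $v\le M$ and $\sigma\in\{\pm1\}^K$. The first copy, $\hat\mu'_t$, has input $X^{t-1}$ and records $g'_t=\res(X^t_n,\hat\mu'_t(X^{t-1}))$. The second, $\hat\mu_t$, has input $X^t$ and records $g_t=\res(X^{t+1}_m,\hat\mu_t(X^t))$. The estimator is
\begin{equation}\label{eq:LNest}
\widehat A^{\rm LN}_{mn}=\Big[\sum_t\big\{\hat\mu_t(X^t)+g_t-\hat\mu_t((X^t)^{n\to0})\big\}(g'_t)^\top\Big]\Big[\sum_tX^t_n(g'_t)^\top\Big]^{-1},
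\end{equation}
or zero if the inverse does not exist.

\subsection{Connection to Prior Work}
\paragraph{Connection to Online Learning:} Recursion \eqref{eq:hedge} is the exponential weights algorithm \citep{FS97,CBL06}, which \citet{KM17} used to learn graphical models. What we add is the feedback \eqref{eq:g} and its two learning rates. They control the relative errors of very small probabilities without losing powers of $K$ or $e^W$.

\paragraph{Connection to Debiased Estimation:} The statistic $\widehat L$ is an augmented inverse probability weighted estimator \citep{RRZ94}. \citet{TRR10} give doubly robust estimators of odds ratios, and fitting the nuisance functions on past data only is the idea of online one-step estimation \citep{vdLL14}. High-dimensional analyses usually impose sparsity so that the remaining bias is negligible \citep{SRR19,LZZ20}. Without sparsity, our bound on the bias has the same order $\sqrt{\log M/T}$ as the noise, so its dependence on $K$ and $W$ must also be sharp. This is why $\omega_t$ has two parts. The part $a_te_i$ controls large underestimates of a probability, and the part $e^W\gamma_t$ controls all other errors.

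\section{Theoretical Guarantees}\label{sec:theory}
We use the following parameters.
\begin{itemize}
\item[(i)] \textbf{Sparsity parameters:} An edge is a pair $(m,n)$ with $A_{mn}\ne0$. There are $s$ edges, and $\rho\ge1$ bounds the in-degree $|\{n:A_{mn}\ne0\}|$ of every node $m$. The estimators use neither $s$ nor $\rho$.
\item[(ii)] \textbf{Boundedness parameters:} Let $R_{\max}=\max_{m,k}\sum_n\max_l|A_{mknl}|$. Condition \eqref{eq:W} holds whenever $W\ge R_{\max}+\|\nu\|_\infty$.
\end{itemize}

\subsection{Multinomial Model with a Sparse Network}
\begin{thm}\label{thm:sparse}
Assume \eqref{eq:model} and \eqref{eq:W}, and define $\Lambda$ by \eqref{eq:Lambda}. There is a universal constant $C$ such that, if $T\ge CW^2K^4e^{4W}\rho^2(K+\log M)$, then with probability at least $1-M^{-5}$ the estimator $\Asp$ has no false edges and $\max_{m,n}\|\Asp_{mn}-A_{mn}\|_F^2\le C\Lambda/T$. In particular,
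\[
\|\Asp-A\|_F^2\le C\frac{s\Lambda}{T},\qquad \|\Asp-A\|_R\le Cs\sqrt{\frac\Lambda T}.
\]
\end{thm}
\noindent See Section \ref{sec:pf1} for the proof.

Each term of $\Lambda$ has its own cause. An entry $A_{mknl}$ may be visible only through a pair of events of probability about $K^{-2}e^{-4W}$. The first term is the cost of estimating order $K^2$ such entries on a known edge, and the second is the cost of locating such an edge. The third is the cost of locating an edge whose entries are all equal, which is visible only when both of its nodes are silent. The third term exceeds the second exactly when $K>e^W$.

\subsection{Multinomial Model with an Arbitrary Network}
\begin{thm}\label{thm:dense}
Assume \eqref{eq:model} and \eqref{eq:W}. There is a universal constant $C$ such that, if $T\ge CW^4K^2e^{4W}(K+\log M)$, then with probability at least $1-M^{-5}$,
\[
\|\Aew-A\|_\infty\le\tau:=CKe^{2W}\sqrt{\frac{K+\log M}{T}}.
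\]
On this event, the tensor $\widehat A$ obtained by soft-thresholding $\Aew$ at $\tau$ has no false edges, contains every edge with $\|A_{mn}\|_\infty>2\tau$, and satisfies
\begin{equation}\label{eq:oracle}
\|\widehat A-A\|_F^2\le4K^2\min\{s\tau^2,\,MW\tau\},\qquad \|\widehat A-A\|_R\le2Ks\tau.
\end{equation}
\end{thm}
\noindent See Section \ref{sec:pf2} for the proof.

For fixed $K$ and $W$, this gives \eqref{eq:old} as soon as $T$ exceeds a constant times $\log M$. It also explains the form of the condition in Theorem \ref{thm:sparse}. When $s\asymp M\rho$ and $T\ll\rho^2\log M$, the second term of the minimum in \eqref{eq:oracle} is of smaller order, so $s\log M/T$ is no longer the minimax rate.

\subsection{Lower Bounds for the Multinomial Model}
Let $\mathcal A(R,\rho)$ be the set of tensors with $R_{\max}\le R$ and in-degree at most $\rho$.
\begin{thm}\label{thm:lower}
There are universal constants $c,M_0>0$ with the following property. Let $M\ge M_0$, $6\le\rho\le\sqrt M$, $R\ge1$, $R_0\ge0$ and $W=R+R_0$. There are an intercept with $\|\nu\|_\infty\le R_0$ and an initial state, both known, such that every estimator $\widehat A$ in model \eqref{eq:model} satisfies the following.
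\begin{itemize}
\item[(a)] If $T\ge K^2e^{4W}\rho^2\log M$, then for some $A\in\mathcal A(R,\rho)$, with probability at least $1/2$,
\[
\|\widehat A-A\|_F^2\ge c\,\frac{M\rho\Lambda}{T}\qquad\text{and}\qquad\|\widehat A-A\|_R\ge cM\rho\sqrt{\frac\Lambda T}.
\]
\item[(b)] For every $T$ and some $A\in\mathcal A(R,6)$, with probability at least $1/2$,
\[
\|\widehat A-A\|_\infty\ge c\min\big\{1,\,Ke^{2W}\sqrt{\log M/T}\big\}.
\]
\end{itemize}
\end{thm}
\noindent See Section \ref{sec:pf3} for the proof.

Since $s\le M\rho$, part (a) shows that both bounds of Theorem \ref{thm:sparse} are minimax over $\mathcal A(R,\rho)$ up to universal constants. Part (b) does the same for the entrywise bound of Theorem \ref{thm:dense} when $\log M\ge K$. In that regime, for $\varepsilon$ below a universal multiple of $W^{-2}$, the number of observations needed for entrywise accuracy $\varepsilon$ is of order
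\[
K^2e^{4W}\varepsilon^{-2}\log M,
\]
both for networks of in-degree six and for arbitrary networks. Taking $R_0=0$ shows that self-excitation alone produces the factor $e^{4W}$.

\subsection{Logistic-normal Model}
\begin{thm}\label{thm:LN}
In the model of Section \ref{sec:LN}, suppose that $R_{\max}+\|\nu\|_\infty\le W$. There is a constant $C$, depending only on $K$, $W$ and $\Sigma$, such that if $T\ge C\log M$, then with probability at least $1-M^{-5}$,
\[
\|\widehat A^{\rm LN}-A\|_\infty\le C\sqrt{\log M/T}.
\]
\end{thm}
\noindent See Section \ref{sec:pf4} for the proof. Thresholding at this level gives the rates in Theorem 3 of \citet{ZRWM20} without the factor $\rho^2$ in its sample size condition. Constant event probabilities bounded away from $0$ and $1$ are a special case.

\section{Proofs}\label{sec:proofs}
We use filtrations indexed by the rounds. We write $\bbE_t$ for the expectation given the $\sigma$-field of round $t$, and call a sequence \emph{adapted} if its term for round $t$ is measurable with respect to the $\sigma$-field of the next round. Let $\psi(x)=(x-1)\log x$.

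\subsection{Proof of Theorem \ref{thm:sparse}}\label{sec:pf1}
We start with four lemmas, which also serve for Theorem \ref{thm:dense}. The first two are elementary.

\begin{lemma}[Martingale bound]\label{lem:mart}
Let $z>0$. If $\zeta_t$ is adapted and $|\zeta_t|\le1$, then $\sum_t\zeta_t\le\sum_t\bbE_t(\zeta_t+\zeta_t^2)+z$ with probability at least $1-e^{-z}$. If $V_t$ is adapted and $0\le V_t\le B$, then each of the bounds
\[
\sum_tV_t\le2\sum_t\bbE_tV_t+Bz,\qquad \sum_t\bbE_tV_t\le2\sum_tV_t+4Bz
\]
holds with probability at least $1-e^{-z}$.
\end{lemma}

\begin{lemma}[Additive functions]\label{lem:add}
Let $h(x)=c+\sum_{n\in S}h_n(x_n)$ with $S\neq\emptyset$ and $\|h\|_\infty\le r$. Then $h$ lies in the convex hull of $r\bigcup_{n\in S}\cD_n$, and $\sum_n(\max h_n-\min h_n)\le2r$.
\end{lemma}

\begin{lemma}[Relative error of the forecaster]\label{lem:fore}
Let the families be valid for node $m$ with radius $r$, where $(1+r)\delta\le1/340$. Suppose that $x_t$, $a_t\in[0,\kappa]$ and $\gamma_t$ are measurable in round $t$, and that $y_t$ is adapted with conditional law $p_t=\sm(\mu_m(x_t))$. Put $\Psi_t=\sum_k\omega_{tk}\psi(p_{tk}/\hat p_{tk})$. Then with probability at least $1-e^{-D}$,
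\[
\overline\Psi\le516\,r\delta\,(1+\overline a).
\]
\end{lemma}

Now fix $(m,n,i,j)$ in a pass, and let $\cG_t=\sigma(\cF_{t-1},(Y^t_v)_{v\ne n})$. Define
\[
q_t=\sm(\mu_n(Y^{t-1}))_j,\qquad p^\circ_t=\sm(\mu_m((Y^t)^{n\to j})),\qquad u_t=\frac{q_t}{\hat q_t},\qquad w_t=\frac{p^\circ_{ti}}{\hat p^\circ_{ti}}.
\]
The rounds are two time steps apart, so the states of both forecasters in round $t$ are $\cF_{t-1}$-measurable. Hence all of these quantities are $\cG_t$-measurable. By conditional independence of the nodes,
\[
\bbP(Y^t_n=j\mid\cG_t)=q_t,\qquad \bbP(Y^t_n=j,\,Y^{t+1}_m=i\mid\cG_t)=q_tp^\circ_{ti}.
\]
It follows that
\begin{equation}\label{eq:decomp}
\widehat L(i,j)-\frac1N\sum_t\log p^\circ_{ti}=\overline\xi+\overline b,
\end{equation}
where
\[
\xi_t=a_t\Big(\frac{\ind{Y^{t+1}_m=i}}{\hat p^\circ_{ti}}-1\Big)-u_t(w_t-1),\qquad b_t=u_t(w_t-1)-\log w_t,
\]
and $\bbE[\xi_t\mid\cG_t]=0$. By \eqref{eq:contrast}, the error of the pass in $A_{mknl}$ is a signed sum of four expressions \eqref{eq:decomp}.

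\begin{lemma}[Error of a pass]\label{lem:pass}
Suppose that both forecasters use fixed valid families of radius $r$, and $(1+r)\delta\le1/340$. With probability at least $1-6e^{-D}$, the following hold.
\begin{itemize}
\item[(a)] $|\overline\xi|\lesssim\delta$ and $|\overline b|\lesssim r\delta$.
\item[(b)] If, for some $\beta\le1/4$, the experts of the target forecaster satisfy
\begin{equation}\label{eq:block}
|(h-\mu_{mk})(x)-(h-\mu_{mk})(x^{n\to j})|\le\beta\quad\text{for all $k$, $h\in\cE_k$ and $x$},
\end{equation}
then $|\overline b|\lesssim\delta+\beta^2$.
\end{itemize}
\end{lemma}
Since $6M^2(K+1)^2e^{-D}\le M^{-8}$, these conclusions hold for all $(m,n,i,j)$ in a pass with probability at least $1-M^{-8}$.

\paragraph{The pilot.} By Lemma \ref{lem:add}, $W\cD$ is valid for every node. The hypothesis of either Theorem \ref{thm:sparse} or Theorem \ref{thm:dense} makes $W\delta$ as small as we wish. Lemma \ref{lem:pass}(a) therefore gives a universal $C_{\rm p}$ such that
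\begin{equation}\label{eq:pilot}
\|\widetilde A-A\|_\infty\le\delta_1=C_{\rm p}W\delta
\end{equation}
with probability at least $1-M^{-8}$. We condition on $\cF_{2N}$ and assume \eqref{eq:pilot}. The families of the second pass are then fixed.

\paragraph{The bias.} If a number is within $\tau$ of $a$, soft-thresholding it at $\tau$ gives a number within $\min\{|a|,2\tau\}$ of $a$. Thus $\|\mu'_{vk}-\mu_{vk}\|_\infty\le2\rho\delta_1\le1/K$, by the hypothesis on $T$. The experts $\mu'_{vk}+K^{-1}\cD$ are bounded by $W+2/K\le W+1$, and by Lemma \ref{lem:add} they are valid with radius $1/K$. By Lemma \ref{lem:pass}(a), the terms $\overline b$ contribute $O(\delta/K)$ to each entry, and so $O(\delta)$ to the Frobenius norm of each block. Note that $\delta^2\lesssim\Lambda/T$.

\paragraph{The noise.} Fix $(m,n)$ and use the filtration $(\cG_t)$. Let $v_1,\dots,v_K$ be the standard basis of $\bbR^K$, and let $v_0=-\mathbf 1$. The terms $\overline\xi$ contribute the matrix $\overline\Xi$, where $\Xi_t=\sum_{i,j}\xi_t(i,j)v_iv_j^\top$. Let $\pi_t(i,j)=q_tp^\circ_{ti}$ and $\hat\pi_t(i,j)=\hat q_t\hat p^\circ_{ti}$. Since $a_t$ does not depend on $i$ and $\sum_iv_i=0$,
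\[
\Xi_t=H_t-\bbE_tH_t,\qquad H_t=\sum_{i,j}\frac{\ind{Y^{t+1}_m=i,\,Y^t_n=j}}{\hat\pi_t(i,j)}\,v_iv_j^\top.
\]
The forecast intensities are within $2/K$ of the true ones, so $\pi_t/\hat\pi_t\le e^{8/K}\le e^4$. Also $\pi_t(i,j)\ge1/(\kappa_i\kappa_j)$, where $\kappa_0=(K+1)e^W$ and $\kappa_k=\kappa$ for $k\ge1$. For any $K\times K$ matrix $\Theta$,
\[
\bbE_t\langle\Theta,H_t\rangle^2\le e^8\sum_{i,j}\kappa_i\kappa_j(v_i^\top\Theta v_j)^2=e^8\langle\Theta,S\Theta S\rangle,\qquad S=\sum_i\kappa_iv_iv_i^\top=\kappa I+\kappa_0\mathbf 1\mathbf 1^\top.
\]

The map $\Theta\mapsto S\Theta S$ has three eigenspaces. Take one, of dimension $d$ and eigenvalue $\sigma^2$, and a unit vector $\Theta$ in it. Each term $\kappa_i\kappa_j(v_i^\top\Theta v_j)^2$ is at most $\sigma^2$, so $|\langle\Theta,H_t\rangle|\le e^4\kappa\sigma$. Put $z=2d+10\log M\le KD$ and $\zeta_t=\sigma^{-1}\sqrt{z/N}\,\langle\Theta,\Xi_t\rangle$. Then $|\zeta_t|\le2e^4\sqrt K\delta\le1$, and Lemma \ref{lem:mart} gives
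\[
\langle\Theta,\overline\Xi\rangle\le(e^8+1)\,\sigma\sqrt{z/N}
\]
with probability at least $1-e^{-z}$. Take a union bound over a $\frac12$-net of the unit sphere of the eigenspace, of size at most $5^d\le e^{2d}$, and then over the eigenspaces and the pairs $(m,n)$. With probability at least $1-3M^{-8}$, every block satisfies
\[
\|\overline\Xi\|_F^2\lesssim\frac1N\sum_{\text{eigenspaces}}\sigma^2(d+\log M)\le\frac{(\operatorname{tr}S)^2+3\|S\|_{\rm op}^2\log M}{N}\lesssim\frac\Lambda T.
\]
The last step uses $\operatorname{tr}S\lesssim K^2e^{2W}$ and $\|S\|_{\rm op}=\kappa+K\kappa_0\lesssim Ke^{2W}+K^2e^W$.

Hence there is a universal $C_{\rm t}$ such that every block of the second pass has error at most $C_{\rm t}\sqrt{\Lambda/T}$. Thresholding at that level removes all non-edges and at most doubles this bound on the edges. The total failure probability is at most $5M^{-8}\le M^{-5}$. \qed

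\subsection{Proof of Theorem \ref{thm:dense}}\label{sec:pf2}
The hypothesis makes $W^2\delta$ as small as we wish, so we may assume $\delta_1\le1/16$. Condition on $\cF_{2N}$ and assume \eqref{eq:pilot}. We first check that the families \eqref{eq:local} are valid. Write
\[
\mu_{mk}=\theta_k+f_k+h_k,\qquad f_k(x)=A_{mknx_n}-\widetilde A_{mknx_n}.
\]
Here $\|f_k\|_\infty\le\delta_1$, and $h_k$ is an additive function that does not depend on $x_n$. The function $\theta_k$ depends only on $x_n$ and takes both values $\pm\|\theta_k\|_\infty$. Therefore
\[
\|\theta_k\|_\infty+\|h_k\|_\infty=\|\theta_k+h_k\|_\infty\le W+\delta_1.
\]
Lemma \ref{lem:add}, applied to $f_k$ and $h_k$, shows that $\mu_{mk}$ lies in the convex hull of $\cE_k$. The experts are bounded by $W+2\delta_1\le W+1$, and there are at most $M4^{K+1}\le e^D$ of them. So the families are valid.

For $h\in\cE_k$, the difference $h-\mu_{mk}$ is the sum of a function of $x_n$ bounded by $2\delta_1$ and a function of the other coordinates. Thus \eqref{eq:block} holds with $\beta=4\delta_1$. Lemma \ref{lem:pass} gives
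\[
\|\Aew-A\|_\infty\lesssim\delta+W^2\delta^2\lesssim\delta,
\]
with total failure probability at most $2M^{-8}$. This proves the entrywise bound.

After soft-thresholding, the error in an entry is at most $\min\{|A_{mknl}|,2\tau\}$. At most $K^2s$ entries are nonzero, and $\sum_{m,k,n,l}|A_{mknl}|\le2MK^2W$ by Lemma \ref{lem:add}. The remaining claims follow. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pf3}
\paragraph{The base network.} Call the categories $1,\dots,K_1$ \emph{rare}, where $K_1=\lfloor K/2\rfloor$. Put $\varsigma_k=-1$ for rare $k$, $\varsigma_k=1$ for $k>K_1$, and $\varsigma_0=0$. Four nodes are \emph{drivers}. For each driver $v$, each non-driver $m$ and all $k,l\ge1$, set
\[
\nu_{vk}=R_0,\qquad A_{vkvl}=R,\qquad \nu_{mk}=\varsigma_kR_0,\qquad A_{mkvl}=\varsigma_k(R-1)/4.
\]
All other entries are zero. The drivers start in category $1$ and the other nodes start silent. Let $P_0$ be the law of this process. The drivers keep themselves active, and in doing so they suppress the rare categories everywhere else.

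\paragraph{The alternatives.} Among the non-drivers, choose $\lfloor M/3\rfloor$ \emph{targets}, one reference node $n_0$, and $\rho-5$ groups of $J=\lfloor\sqrt M/2\rfloor$ nodes, all disjoint. A \emph{slot} is a pair consisting of a target and a group. Let $\cB=-\cB$ be a finite set of $K\times K$ matrices, each with Frobenius norm $\alpha$ and entries bounded by $\beta$.

We activate $s'$ slots, at most $\rho_0$ per target. An active slot with target $m$ receives a \emph{symbol} $(n,B)$, with $n$ in its group and $B\in\cB$. We then set $A_{mn}=B$ and add $-B$ to $A_{mn_0}$. If $2\rho_0\beta\le1$, the resulting tensor lies in $\mathcal A(R,5+\rho_0)$. Draw the symbols independently and uniformly, and let $\mathcal I$ be the average of $\KL(P_A\|P_0)$ under this prior.

\begin{lemma}[Information bound]\label{lem:info}
Let $2\rho_0\beta\le1$. If all matrices in $\cB$ are supported on rare rows and rare columns, then $\mathcal I\lesssim s'T\alpha^2/(K^2e^{4W})$. If $\cB=\{\pm\beta\mathbf 1\mathbf 1^\top\}$, then $\mathcal I\lesssim s'T\alpha^2/(K^4e^{2W})$.
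\end{lemma}

\paragraph{Reduction to decoding.} We use the approximate-recovery form of Fano's argument \citep{DW13}. Let $\Omega=J|\cB|$ be the number of symbols per slot; then $\Omega\ge2^{16}$ if $M_0$ is large. Given any decoder, let $E$ be the event that it is correct on at least half of the active slots. If the data were drawn from $P_0$ independently of the symbols, $E$ would have probability at most $2^{s'}\Omega^{-s'/2}\le\Omega^{-s'/4}$. The data processing inequality gives $\mathcal I\ge\bbP(E)\frac{s'}4\log\Omega-\log2$. Hence
\begin{equation}\label{eq:fano}
\mathcal I\le\tfrac1{16}s'\log\Omega\quad\Longrightarrow\quad\bbP(E)\le\tfrac12.
\end{equation}
Given $\widehat A$, we decode each slot by the symbol nearest to $\widehat A$ on the blocks of that slot.

\paragraph{Part (a).} Activate all slots, so that $\rho_0=\rho-5$ and $s'\asymp M\rho$. We use two choices of $\cB$, with a small universal constant $c'$.

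For the first, let $d=K_1^2$, and let $\mathcal V$ be a maximal subset of $\{\pm1\}^d$ whose distinct elements have inner product at most $d/2$ in absolute value. By Hoeffding's inequality, each element excludes at most a fraction $2e^{-d/8}$ of the cube. So $\mathcal V\cup(-\mathcal V)$ has at least $e^{d/8}$ elements, at pairwise distance at least $\sqrt d$. Multiply them by $\beta$ and place them on the rare rows and columns. Then $\log\Omega\asymp K^2+\log M$, and we take $\alpha^2=K_1^2\beta^2=c'K^2e^{4W}(K^2+\log M)/T$.

For the second, take $\cB=\{\pm\beta\mathbf 1\mathbf 1^\top\}$. Then $\log\Omega\asymp\log M$, and we take $\alpha^2=K^2\beta^2=c'K^4e^{2W}\log M/T$.

In both cases $\beta^2\lesssim c'K^2e^{4W}\log M/T\le c'/\rho^2$, so $2\rho_0\beta\le1$. Lemma \ref{lem:info} then gives the hypothesis of \eqref{eq:fano}. Distinct symbols are at Frobenius distance at least $\alpha$, so $\widehat A$ has Frobenius error at least $\alpha/2$ on every wrongly decoded slot. Different slots involve disjoint blocks. Outside $E$ we therefore have $\|\widehat A-A\|_F^2\ge s'\alpha^2/8$ and $\|\widehat A-A\|_R\ge s'\alpha/4$. The larger of the two values of $\alpha^2$ is at least $c'\Lambda/(2T)$, which proves (a).

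\paragraph{Part (b).} Activate one slot, and let $\cB$ consist of the two matrices whose only nonzero entry is $\pm\beta$ in position $(1,1)$. Take $\beta=c'\min\{1,Ke^{2W}\sqrt{\log M/T}\}$ and decode in the norm $\|\cdot\|_\infty$. By Lemma \ref{lem:info} and \eqref{eq:fano}, the decoder fails with probability at least $1/2$. In that case $\|\widehat A-A\|_\infty\ge\beta/2$. \qed

\subsection{Proof of Theorem \ref{thm:LN}}\label{sec:pf4}
In this proof only, constants may depend on $K$, $W$ and $\Sigma$. Fix $(m,n)$, put $\eta=\sqrt{\log M/N}$, and use the filtration $(\cG_t)$ defined with $X$ in place of $Y$.

Every sequence that we average below is adapted and bounded by a constant times $1+\|\epsilon^t_n\|^2+\|\epsilon^{t+1}_m\|^2$, so it is conditionally sub-exponential. For such a sequence, the martingale Bernstein inequality \citep[Theorem 2.19]{W19} shows that its average is within $O(\sqrt{z/N})$ of the average of its conditional means, with probability at least $1-2e^{-z}$, for $z\le N$. Taking $z$ to be a large multiple of $\log M$, we may assume that all these deviations are $O(\eta)$, for all pairs $(m,n)$.

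\paragraph{Forecast errors.} Let an observation $x$ have intensity $\mu$, and let $z$ be a forecast, both in $[-W,W]^K$. Put $\Delta=\mu-z$, $q=Q(\mu_K)$ and $\hat q=Q(z_K)$. Then
\begin{equation}\label{eq:res}
\bbE\res(x,z)=\Big(\frac q{\hat q}\Delta_{<K},\ \frac{q-\hat q}{\hat q(1-\hat q)}\Big)=\Delta+O(\|\Delta\|^2),\qquad\langle\bbE\res(x,z),\Delta\rangle\gtrsim\|\Delta\|^2.
\end{equation}
Let $\Delta'_t=(\mu_n-\hat\mu'_t)(X^{t-1})$. Let $\Delta_t$ and $\Delta^\circ_t$ be the values of $\mu_m-\hat\mu_t$ at $X^t$ and at $(X^t)^{n\to0}$.

Given $\cG_t$, the vector $\Delta_t$ is an affine function of $X^t_n$. Let $d_t$ be its largest norm over the simplex and the origin. The conditional law of $X^t_n$ has an atom at the origin and a positive density on the simplex, so the second moment matrix of $(1,X^t_n)$ is positive definite. By continuity and compactness, this holds uniformly over intensities in $[-W,W]^K$. Hence $d_t^2\lesssim\bbE_t\|\Delta_t\|^2$.

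The regret bound \eqref{eq:regret} in the appendix gives $\overline{\langle g,\Delta\rangle}\lesssim\eta(1+\overline{\|g\|^2})\lesssim\eta$, and likewise $\overline{\langle g',\Delta'\rangle}\lesssim\eta$. Passing to conditional means and using \eqref{eq:res}, we get
\begin{equation}\label{eq:LNfore}
\overline{d^2}+\overline{\|\Delta'\|^2}\lesssim\eta.
\end{equation}

\paragraph{Error of the estimator.} The expression in braces in \eqref{eq:LNest} equals $A_{mn}X^t_n+\Delta^\circ_t+g_t-\Delta_t$. Thus, provided that $\widehat J=N^{-1}\sum_tX^t_n(g'_t)^\top$ is invertible,
\[
\widehat A^{\rm LN}_{mn}-A_{mn}=\Big[\frac1N\sum_t(\Delta^\circ_t+g_t-\Delta_t)(g'_t)^\top\Big]\widehat J^{-1}.
\]
The vector $\Delta^\circ_t$ is $\cG_t$-measurable, and $\bbE[g_t-\Delta_t\mid\cF_t]=O(d_t^2)$ by \eqref{eq:res}. So the summand has conditional mean $O(d_t\|\Delta'_t\|+d_t^2)$ given $\cG_t$. By \eqref{eq:LNfore}, the bracket is $O(\eta)$.

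It remains to bound $\widehat J^{-1}$. Let $Z$ be the mark of node $n$ at time $t$ when it has an event, and let $Z'=Z_{<K}$. Direct calculation gives
\[
\bbE_t[X^t_n(g'_t)^\top]=J_t+O(\|\Delta'_t\|),\qquad J_t=\big[\,\bbE_tZ(\epsilon^t_n)^\top,\ \bbE_tZ\,\big].
\]
The rows of $J_t$ sum to $(0,\dots,0,1)$. By Gaussian integration by parts, its upper left $(K-1)\times(K-1)$ block is $V_t\Sigma$, where $V_t=\bbE_t[\operatorname{diag}(Z')-Z'Z'^\top]$. By compactness, $V_t\succeq cI$ for some $c>0$. Replacing the last row of $\overline J$ by the sum of its rows gives a bounded block triangular matrix with diagonal blocks $\overline V\Sigma$ and $1$. Hence $\overline J$ has a bounded inverse. By \eqref{eq:LNfore}, $\widehat J=\overline J+O(\sqrt\eta)$, so $\widehat J$ also has a bounded inverse when $T\ge C\log M$. \qed

\section{Conclusion}
For the multinomial model, we have determined how the minimax error depends on the number of categories and on the strength of self-excitation, up to universal constants. When $\log M\ge K$, the entries of a dense network can be estimated as accurately as those of a network of in-degree six.

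Several questions remain open. We do not know whether the blockwise rate $\Lambda/T$ can be attained without sparsity, whether $K+\log M$ in Theorem \ref{thm:dense} can be reduced when $K\gg\log M$, or whether the group lasso attains $\Lambda$. The sharp dependence on $K$, $W$ and $\Sigma$ in the logistic-normal model is also open.

\appendix
\section{Proof of Lemmas}
\subsection{Proof of Lemmas in Section \ref{sec:pf1}}
Let $\phi(x)=x-1-\log x$. The function $\psi$ is convex, and for $x>0$ and $\ell=|\log x|$ we have the elementary bounds
\begin{equation}\label{eq:elem}
\min\{\ell,\ell^2\}\lesssim\phi(x)\le\psi(x),\qquad x\le2+2\psi(x),\qquad \phi(x)\le\ell^2\ \text{ if }\ell\le1.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:mart}]
Since $e^\zeta\le1+\zeta+\zeta^2$ for $|\zeta|\le1$, the process $\exp\sum_t\{\zeta_t-\bbE_t(\zeta_t+\zeta_t^2)\}$ is a supermartingale. Markov's inequality gives the first claim. For the other two, take $\zeta_t=V_t/B$ and $\zeta_t=-V_t/(2B)$.
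\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:add}]
Move constants from the $h_n$ into $c$ so that $\max h_n=-\min h_n$ for every $n$. The coordinates of $x$ vary freely, so $\|h\|_\infty=|c|+\sum_n\|h_n\|_\infty$. This gives the second claim. The first follows because the convex hull of $\cD_n$ contains every function of $x_n$ bounded by $1$, including the constant ones.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fore}]
Let $\Delta_t=\mu_m(x_t)-\hat\mu_t(x_t)$, so that $\|\Delta_t\|_\infty\le2r$. Put
\[
\lambda_{tk}=p_{tk}/\hat p_{tk},\qquad \Gamma_t=\langle g_t,\Delta_t\rangle,\qquad \|g\|_*^2=g_i^2+K\sum_{k\ne i}g_k^2.
\]

\emph{(1) Regret.} By Hoeffding's lemma, the logarithm of the denominator in \eqref{eq:hedge} increases in round $t$ by at most $\eta_kg_{tk}\hat\mu_{tk}(x_t)+\eta_k^2r^2g_{tk}^2/2$. It starts at $\log|\cE_k|$. Its final value is at least $\eta_k\sum_tg_{tk}h(x_t)$ for every expert $h$, and hence for every $h$ in their convex hull. This gives the standard bound
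\begin{equation}\label{eq:regret}
\sum_tg_{tk}\Delta_{tk}\le\frac{\log|\cE_k|}{\eta_k}+\frac{\eta_kr^2}2\sum_tg_{tk}^2.
\end{equation}
Summing over $k\ge1$ and using $\Delta_{t0}=0$, we get
\begin{equation}\label{eq:regret2}
\eta\sum_t\Gamma_t\le2D+\frac{\eta^2r^2}2\sum_t\|g_t\|_*^2.
\end{equation}

\emph{(2) Expected gain.} The coordinates of $G_{tk}$ sum to zero, and $\Delta_{tk}-\log\lambda_{tk}$ does not depend on $k$. Therefore
\[
\bbE_t\langle G_{tk},\Delta_t\rangle=\lambda_{tk}\{\log\lambda_{tk}+\KL(\hat p_t\|p_t)\}+\KL(p_t\|\hat p_t)-\log\lambda_{tk}\ge\psi(\lambda_{tk}),
\]
and so $\bbE_t\Gamma_t\ge\Psi_t$.

\emph{(3) Size of the feedback.} Drop the index $t$. The experts are bounded by $W+1$, so $\hat p_k\ge1/\kappa$ and $K\hat p_k\le\kappa\hat p_i$ for all $k$. Hence $\|e_i-\hat p\|_*^2\le1+K\max_k\hat p_k\le2\kappa\hat p_i$. It follows that $\|G_i\|_*^2\le2\kappa/\hat p_i$ if $y=i$. Otherwise $\|G_i\|_*^2=K+1\le\kappa$. Since $a\le\kappa$,
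\[
\|aG_i\|_*^2\le2\kappa^2a\,(1+\ind{y=i}/\hat p_i).
\]
Next, $\sum_k\gamma_kG_k=(\gamma_y/\hat p_y)(e_y-\hat p)+e_y-\gamma$. Its squared Euclidean norm is at most $4(1+\gamma_y^2/\hat p_y^2)\le4\kappa(1+\gamma_y/\hat p_y)$. Using $\|\cdot\|_*^2\le K\|\cdot\|_2^2$ and $Ke^{2W}\le\kappa$, we obtain
\[
\|g\|_*^2\le8\kappa^2Z,\qquad\text{where } Z=1+a+\frac{a\ind{y=i}+\gamma_y}{\hat p_y}\le2\kappa^2.
\]
By \eqref{eq:elem}, $\bbE_tZ_t\le3+3a_t+2\Psi_t$. By Cauchy--Schwarz, $\|g\|_1\le\sqrt2\|g\|_*$, so $|\Gamma_t|\le8r\kappa\sqrt{Z_t}$.

\emph{(4) Concentration.} Put $z_t=\delta\sqrt{Z_t}/\kappa\le\sqrt2\delta$ and $\zeta_t=4z_t^2-\eta\Gamma_t$. Since $\eta=\delta/(r\kappa^2)$, step (3) gives $|\zeta_t|\le9z_t\le1$, and \eqref{eq:regret2} gives $\sum_t\zeta_t\ge-2D$. By step (2), $\bbE_t(\zeta_t+\zeta_t^2)\le85\,\bbE_tz_t^2-\eta\Psi_t$. Lemma \ref{lem:mart} now shows that, with probability at least $1-e^{-D}$,
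\[
\eta\sum_t\Psi_t\le3D+\frac{85\delta^2}{\kappa^2}\sum_t(3+3a_t+2\Psi_t).
\]
Dividing by $\eta N$ gives $\overline\Psi\le3r\delta+255r\delta(1+\overline a)+170r\delta\,\overline\Psi$. The claim follows because $170r\delta\le1/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pass}]
\emph{(1) Forecast errors.} Apply Lemma \ref{lem:fore} to the source forecaster, with the filtration $(\cF_{t-1})$. It gives $\overline{\psi(u)}\lesssim e^{-W}r\delta$, and hence $\overline u\lesssim1$ by \eqref{eq:elem}. Since $0\le a_t\le\kappa$ and $\bbE[a_t\mid\cG_t]=u_t$, Lemma \ref{lem:mart} gives $\overline a\le2\overline u+\kappa D/N\lesssim1$.

Now apply Lemma \ref{lem:fore} to the target forecaster, with the filtration $(\cF_t)$. Let $\lambda_{tk}=p_{tk}/\hat p_{tk}$ be its ratios at the actual input $Y^t$, and let $\chi_t=\sum_k\gamma_{tk}\psi(\lambda_{tk})$. When $a_t\ne0$ we have $Y^t_n=j$, and so $\lambda_{ti}=w_t$. Thus
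\[
\overline{a\psi(w)}+e^W\overline\chi\lesssim r\delta.
\]
We have $w_t\le\kappa$ and $|\log w_t|\le4r$, so $a_t\psi(w_t)\le4r\kappa^2$. Lemma \ref{lem:mart}, with the filtration $(\cG_t)$, gives $\overline{u\psi(w)}\le2\,\overline{a\psi(w)}+16r\delta^2$. In summary, with probability at least $1-4e^{-D}$,
\begin{equation}\label{eq:three}
\overline{u\psi(w)}\lesssim r\delta,\qquad\overline{\psi(u)}+\overline\chi\lesssim e^{-W}r\delta,\qquad\overline u\lesssim1.
\end{equation}

\emph{(2) Noise.} We have $|\xi_t|\le2\kappa^2$ and
\[
\bbE[\xi_t^2\mid\cG_t]\le\frac{u_t}{\hat q_t}\Big(\frac{w_t}{\hat p^\circ_{ti}}+1\Big)\le\kappa^2\{3u_t+2u_t\psi(w_t)\}.
\]
Apply Lemma \ref{lem:mart} to $\pm\delta\xi_t/\kappa^2$. Outside a further event of probability $2e^{-D}$, this gives $|\overline\xi|\le\delta\{3\overline u+2\,\overline{u\psi(w)}\}+\delta\lesssim\delta$.

\emph{(3) Bias in general.} Drop the index $t$ and put $\ell=|\log w|\le4r\le8W$. Then $b=u\phi(w)+(u-1)\log w$. If $u\notin[1/2,2]$, then $|u-1|\le\psi(u)/\log2$, so $|u-1|\ell\lesssim W\psi(u)$. If $u\in[1/2,2]$, then $(u-1)^2\le2\psi(u)$, and $\ell^2\lesssim Wu\phi(w)$ by \eqref{eq:elem}. In this case we use $|u-1|\ell\le W(u-1)^2+\ell^2/W$. In both cases,
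\begin{equation}\label{eq:bias}
|b|\lesssim u\phi(w)+W\psi(u).
\end{equation}
By \eqref{eq:three}, the second term has average at most a constant times $We^{-W}r\delta\lesssim\min\{1,r\}\delta$. Since $\phi\le\psi$, the first has average $O(r\delta)$. This proves (a).

\emph{(4) Bias under \eqref{eq:block}.} Let $\Delta$ and $\Delta^\circ$ be the values of $\mu_m-\hat\mu_t$ at $Y^t$ and at $(Y^t)^{n\to j}$. Condition \eqref{eq:block} passes to convex combinations, so $\|\Delta-\Delta^\circ\|_\infty\le\beta$. With $\lambda_*=\sum_k\hat p^\circ_k\lambda_k$, we have
\[
w=\frac{e^{\Delta^\circ_i}}{\sum_k\hat p^\circ_ke^{\Delta^\circ_k}},\qquad\frac{\lambda_i}{\lambda_*}=\frac{e^{\Delta_i}}{\sum_k\hat p^\circ_ke^{\Delta_k}}.
\]
Hence $\ell\le|\log\lambda_i|+|\log\lambda_*|+2\beta$. By the choice of $\gamma$ and the convexity of $\psi$, we also have $2\chi\ge\psi(\lambda_i)+\psi(\lambda_*)$. By \eqref{eq:elem}, it follows that
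\begin{equation}\label{eq:transfer}
\ell>4\beta\quad\Longrightarrow\quad\chi\gtrsim\min\{1,\ell^2\}.
\end{equation}

Suppose first that $w\le e^{W/2}$. Then $\phi(w)\le w+\ell\lesssim e^{W/2}$, and together with \eqref{eq:elem} this gives $\phi(w)\lesssim e^{W/2}\min\{1,\ell^2\}$. If $\ell\le4\beta$, then $\phi(w)\le16\beta^2$. Otherwise \eqref{eq:transfer} gives $\phi(w)\lesssim e^{W/2}\chi$. Since $u\le2+2\psi(u)$,
\[
u\phi(w)\lesssim\beta^2+e^{W/2}\{\chi+\psi(u)\}.
\]
If instead $w>e^{W/2}$, then $\phi(w)\le w-1=\psi(w)/\log w$, so $u\phi(w)\le2u\psi(w)/W$. Averaging the two bounds, and using \eqref{eq:three} and $r\le2W$, we find
\[
\overline{u\phi(w)}\lesssim\beta^2+e^{-W/2}r\delta+r\delta/W\lesssim\beta^2+\delta.
\]
With \eqref{eq:bias}, this proves (b).
\end{proof}

\subsection{Proof of the Lemma in Section \ref{sec:pf3}}
\begin{proof}[Proof of Lemma \ref{lem:info}]
The targets influence no node, so the joint law of all other nodes is the same under $P_0$ and under every alternative.

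\emph{(1) Rare categories stay rare.} The drivers are independent Markov chains. An active driver falls silent with probability $1/(1+Ke^W)\le e^{-W}/2$, and a silent one stays silent with probability at most $1/3$. By induction, a driver is silent at any given time with probability at most $e^{-W}$.

Let $F_t$ be the number of silent drivers at time $t$, and put $h_t=W-1-(R-1)F_t/4$. Then
\[
\bbE e^{-4h_t}\le e^{4-4W}\big(1+e^{-W}e^{R-1}\big)^4\lesssim e^{-4W}.
\]
Under $P_0$, the conditional law of a non-driver at time $t+1$ is $p^t=\sm(h_t\varsigma)$. Its normalizing constant is at least $Ke^{h_t}/2$. So $p^t_0\le2e^{-h_t}/K$, and $p^t_k\le2e^{-2h_t}/K$ for rare $k$. By Cauchy--Schwarz, for $t\ge1$ and rare $k,l$,
\begin{equation}\label{eq:rare}
\bbE[p^t_kp^{t-1}_l]\lesssim K^{-2}e^{-4W},\qquad\bbE[p^t_0p^{t-1}_0]\lesssim K^{-2}e^{-2W}.
\end{equation}

\emph{(2) Reduction to one slot.} Extend each $B$ by a zero row and a zero column with index $0$. A slot with symbol $(n,B)$ adds the vector $B_{\cdot Y^t_n}-B_{\cdot Y^t_{n_0}}$ to the intensity of its target. This vector vanishes at $t=0$. The sum $\Delta$ of these vectors over the slots of one target has $\|\Delta\|_\infty\le1$. Writing $\Var_p\Delta$ for the variance of $\Delta_k$ when $k\sim p$, we get
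\[
\KL\big(\sm(h_t\varsigma+\Delta)\,\|\,p^t\big)=\int_0^1z\,\Var_{\sm(h_t\varsigma+z\Delta)}(\Delta)\,dz\le\frac{e^2}2\Var_{p^t}(\Delta).
\]
The right side is a quadratic form in $\Delta$. The symbols are independent and $\cB=-\cB$, so the cross terms between slots average to zero under the prior. The chain rule for relative entropy gives
\[
\mathcal I\lesssim s'T\max_{t\ge1,\,n,\,B}\bbE\Var_{p^t}\big(B_{\cdot Y^t_n}-B_{\cdot Y^t_{n_0}}\big).
\]

\emph{(3) The two cases.} Given $\cF_{t-1}$, both $Y^t_n$ and $Y^t_{n_0}$ have law $p^{t-1}$. They are conditionally independent of $p^t$, which is a function of the drivers. If $B$ is supported on rare rows and columns, the expected variance is at most
\[
4\sum_{k,l}B_{kl}^2\,\bbE[p^t_kp^{t-1}_l]\lesssim\frac{\alpha^2}{K^2e^{4W}}.
\]
If $B=\pm\beta\mathbf 1\mathbf 1^\top$, all coordinates $k\ge1$ of the vector equal $\pm\beta(\ind{Y^t_{n_0}=0}-\ind{Y^t_n=0})$. Its variance is then at most $\beta^2p^t_0(\ind{Y^t_n=0}+\ind{Y^t_{n_0}=0})$. By \eqref{eq:rare}, the expectation is at most a constant times $\beta^2/(K^2e^{2W})=\alpha^2/(K^4e^{2W})$.
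\end{proof}

\end{document}
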